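# SQUARE-ROOT BOUNDS FOR APPROXIMATING THE INTEGRATED PATH AND BIN PACKING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated path and bin packing problem asks for a path of bounded length whose arcs fit into the fewest unit bins. We show that, unless P = NP, no polynomial time algorithm guarantees $\mathrm{OPT}+c_0\sqrt{\mathrm{OPT}}$ bins, where $c_0>0$ is a constant, even on complete layered graphs with no length bound. More generally, let $\kappa\ge1$ be the number of detours that the slack in the length bound can pay for, as defined in Section 2. The ratio $1+c_0/\sqrt\kappa$ is NP-hard to guarantee, even if all arc lengths exceed $2/5$. We give a polynomial time algorithm with ratio $1+O(1/\sqrt\kappa)$ when the arc lengths are within a constant factor of each other, and ratio $1+O(\sqrt{\log(2\kappa)/\kappa})$ for arbitrary lengths. When the path is replaced by a perfect matching of $K_{n,n}$, the best polynomial time additive error is $\Theta(\sqrt n)$, unless P = NP.

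**Mathematics Subject Classification.** 68Q17, 68W25, 90C27.

**Keywords.** Bin packing, shortest path, matching, additive approximation, hardness of approximation.

## 1. INTRODUCTION

Restoring a damaged network involves two decisions: which components to repair, and how to organize the resulting work. Nurre and Sharkey [16] treated them together in the integrated network design and scheduling problem. Saito and Shioura [17] obtained approximation schemes for a fixed number of machines when the restored structure is, for example, a path or a matching. Guan *et al.* [10] studied the combination of parallel machine scheduling with a path of unrestricted length.

Li and Sun [15] replaced the machines by bins. In their *integrated path and bin packing* (IPBP) problem, one chooses a $u$-$v$ path of length at most $L$ and packs its arcs into as few unit bins as possible. They gave a $\frac32$-approximation algorithm, and an asymptotic polynomial time approximation scheme (APTAS) with running time $|A|^{O(1/\epsilon^2)}$, where $A$ is the arc set. They asked for an asymptotic fully polynomial time approximation scheme (AFPTAS), that is, an algorithm that uses $(1+\epsilon)\mathrm{OPT}+g(\epsilon)$ bins and runs in time polynomial in the input size and $1/\epsilon$.

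The *additive error* of an algorithm is the number of bins it uses minus OPT. For ordinary bin packing, Karmarkar and Karp [13] achieved additive error $O(\log^2\mathrm{OPT})$, and Hoberg and Rothvoss [11] achieved $O(\log \mathrm{OPT})$ with a randomized algorithm. The only lower bound stated in [15] is inherited from bin packing, so it leaves open whether IPBP admits similar guarantees.

We show that it does not, even on very well connected graphs, and we nearly determine the achievable error in terms of two parameters. The *detour width* $\Delta$ bounds the extra length needed to pass through a prescribed vertex on the way to a more distant one. The *slack* $\sigma$ is the smaller of $L-\mathrm{dist}(u,v)$ and $\mathrm{dist}(u,v)$. Both are defined for every instance, and we put $\kappa=\sigma/\Delta$. Our results are the following, where $c_0>0$ is an absolute constant.

1. Unless P = NP, additive error $c_0\sqrt{\mathrm{OPT}}$ cannot be guaranteed in polynomial time. This holds for complete layered graphs with at most two vertices per layer, lengths in $(\frac25,1]$, and no length bound (Theorem 3.3).
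2. Unless P = NP, the ratio $1+c_0/\sqrt\kappa$ cannot be guaranteed in polynomial time. This holds with lengths in $(\frac25,1]$ in each regime $\Delta=\Theta(\mathrm{OPT}^\alpha)$, $\sigma=\Theta(\mathrm{OPT}^\beta)$ with fixed rationals $0\le\alpha<\beta\le1$ (Theorem 3.4).
3. One deterministic polynomial time algorithm has ratio $1+O(\sqrt{\lambda/\kappa})$ on every instance with $\kappa\ge1$, and it respects the length bound exactly (Theorem 4.6). Here $\lambda\le\log_2(2\kappa)$, and $\lambda=O(1)$ if the lengths are within a constant factor of each other. In particular, there is an AFPTAS when $\Delta$ is bounded and $L\ge(1+\delta)\,\mathrm{dist}(u,v)$ for a fixed $\delta>0$.
4. If one chooses a perfect matching of $K_{n,n}$ instead of a path, additive error $O(\sqrt n)$ is achievable in polynomial time, and $c_0\sqrt n$ is not unless P = NP (Theorem 5.2).

The square root comes from a trade-off. If we splice several paths together at about $t$ places, we can reproduce their average distribution of lengths up to about $\mathrm{OPT}/t$ bins, but we pay for $t$ detours. The lower bounds show that no polynomial time method avoids both costs.

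The algorithm builds on several known ideas.

- Grouping and the treatment of short items are due to Fernandez de la Vega and Lueker [7] and Karmarkar and Karp [13]. The approximate solution of the configuration linear program also follows [13].
- Fairstein *et al.* [5] derived groups from a fractional solution instead of guessing them. This gave approximation schemes for multiple knapsack with a matching constraint.
- Eisenbrand *et al.* [4] related the additive error in bin packing to the discrepancy of prefixes.
- Patching matchings along alternating cycles appears in [2, 3, 8].
- Our halving step adapts the offline necklace splitting algorithm of Alon and Graur [1]. We regroup the items in every round, so that the numbers of cuts and the errors both decrease geometrically.

Section 2 defines the parameters. Section 3 proves the lower bounds, and Section 4 gives the algorithm. Section 5 treats matchings, and Section 6 lists what remains open.

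## 2. PRELIMINARIES

An instance is a directed graph $D=(V,A;u,v;l;L)$ with $u\ne v$ and rational lengths $l:A\to(0,1]$. The graph may contain cycles. We assume that every vertex is reachable from $u$ and that some $u$-$v$ path has length at most $L$. Then OPT is the least number of unit bins that hold the arcs of such a path. The absence of a length bound is represented by $L=2l(A)$.

We identify a path, or any multiset of arcs, with its vector of multiplicities. For a function $w$ on $A$ and a vector $f$, we write $w(f)=\sum_a w(a)f(a)$. Let $[n]=\{1,\dots,n\}$.

Let $d(x)=\mathrm{dist}(u,x)$. The *detour width* $\Delta$ is the least positive integer such that
$$
\mathrm{dist}(x,y)\le d(y)-d(x)+\Delta\quad\text{whenever } d(y)\ge d(x)+\Delta. \tag{1}
$$
It exists, because (1) is vacuous for large $\Delta$, and it is computable in polynomial time. Put
$$
\sigma=\min\{L-d(v),\,d(v)\},\qquad \kappa=\sigma/\Delta .
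$$
Then
$$
\kappa\le\sigma\le d(v)\le \mathrm{OPT}. \tag{2}
$$
First-Fit packs a shortest path into at most $\max\{1,2d(v)\}\le2\,\mathrm{OPT}$ bins.

For example, suppose that every arc has a reverse arc of the same length, and that every vertex is within an integer distance $r\ge1$ of a fixed shortest $u$-$v$ path. The triangle inequality then gives $\Delta\le4r$.

A second example is a *complete layered graph*. It has layers $V_0=\{u\},V_1,\dots,V_n=\{v\}$, and its arcs are all the pairs in $V_i\times V_{i+1}$ for $0\le i<n$.

**Lemma 2.1.** *Let $B$ be a positive integer. If $D$ arises from a complete layered graph by replacing each arc by a path of length at most $B$, then $\Delta\le4B$.*

*Proof.* Let $\mu_i=\min_{z\in V_i}d(z)$. Every $z\in V_{i+1}$ satisfies $\mu_i\le d(z)\le\mu_i+B$. Say that $x$ has level $i$ if it lies in $V_i$ or strictly between $V_i$ and $V_{i+1}$. In that case $\mu_i\le d(x)\le\mu_i+2B$.

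Let $x$ and $y$ have levels $i$ and $j$, and suppose that $d(y)\ge d(x)+4B$. Then $\mu_j\ge\mu_i+2B$, so $j\ge i+2$. Hence a shortest $u$-$y$ path contains some $z\in V_{i+2}$. We have $\mathrm{dist}(x,z)\le2B$ and $d(z)\ge\mu_i\ge d(x)-2B$. Therefore
$$\mathrm{dist}(x,y)\le2B+d(y)-d(z)\le d(y)-d(x)+4B.\qquad\square$$

A *configuration* is a multiset $C$ of arcs with $l(C)\le1$. For a set $S$ of arcs, let
$$\mathrm{LP}(S)=\min\Big\{\sum_C y_C:\ \sum_C y_C\,C\ge S,\ y\ge0\Big\}.$$

**Theorem 2.2** ([13]). *Any set $S$ can be packed in polynomial time into $\mathrm{LP}(S)+O(\log^2(\mathrm{LP}(S)+2))$ bins.*

Suppose that a set $H\subseteq A$ of *long* arcs has been fixed. A *price* is a function $\pi\ge0$ on $A$ that vanishes outside $H$, is a nondecreasing function of length on $H$, and satisfies $\pi(C)\le1$ for every configuration $C$. Since $\lfloor1/l(a)\rfloor$ copies of $a$ form a configuration,
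$$
\pi(a)\le\min\{1,\,2l(a)\}. \tag{3}
$$
Moreover,
$$
\text{for each } S\subseteq H \text{ there is a price }\pi\text{ with }\mathrm{LP}(S)\le\pi(S). \tag{4}
$$
To see this, take an optimal dual solution $\pi_0$ on $S$. For $a\in H$, let $\pi(a)$ be the largest value $\pi_0(a')$ with $a'\in S$ and $l(a')\le l(a)$, or zero if there is no such $a'$. Replacing arcs by shorter ones preserves configurations, so $\pi$ is a price.

## 3. TWO LOWER BOUNDS

This section proves the hardness results. We first encode a formula by items of length close to $\frac12$. We then place the items on a layered graph, so that a path must either follow a truth assignment or pay for detours. A last gadget converts the length of these detours into extra bins.

**Theorem 3.1** ([6]). *Consider CNF formulas in which every clause has exactly three literals, on distinct variables, and every variable occurs in exactly five clauses. For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.*

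We call formulas of the second kind *bad*, and we put $c_0=\eta/225$. Let $\Phi$ be a formula with $m$ clauses, and let $b,r$ be positive integers. Define
$$
R=mbr,\qquad K=3mR,\qquad \xi=\frac1{16mK},
$$
and, for $j\in[m]$, let $q_j=\frac12-(2j-1)\xi$ and $p_j=\frac12-2j\xi$. Thus
$$
\tfrac12>q_1>p_1>q_2>\dots>q_m>p_m=\tfrac12-\tfrac1{8K}>\tfrac25 . \tag{5}
$$

For each occurrence of a variable in a clause, create $R$ *positions*. Each variable has $5R$ positions, each clause has $3R$, and there are $K$ in total. When a position of clause $j$ is given a truth value for its variable, it produces a *literal item*. This item has length $p_j$ if the value makes the literal true, and length $q_j$ otherwise. Clause $j$ also has $3R$ *partner items*: $R$ of length $1-p_j$ and $2R$ of length $1-q_j$.

A *choice* declares some positions *spoiled* and gives a truth value to each of the others. If a variable has no spoiled position, all its positions must receive the same value. The items of the choice are the $K$ partner items and the literal items of the unspoiled positions.

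**Lemma 3.2.**

(i) *If $\Phi$ is satisfiable, then the items of some choice without spoiled positions fit into $K$ bins.*

(ii) *Let $\Phi$ be bad, and consider a choice with $c<\eta m/5$ spoiled positions. Its items, together with any $n$ further items of length at least $\frac35$, need at least $K+n+(R-c)/2$ bins.*

*Proof.* (i) Use a satisfying assignment. Clause $j$ has at least $R$ literal items of length $p_j$. Pair $R$ of them with the partners of length $1-p_j$. Pair its other $2R$ literal items with the partners of length $1-q_j$.

(ii) Give each variable without spoiled positions its common value, and set the other variables arbitrarily. At least $\eta m$ clauses are false, whereas at most $5c<\eta m$ clauses contain a variable with a spoiled position. Hence, for some clause $j$, all $3R$ positions produce items of length $q_j$. By (5), at least $3Rj-c$ literal items have length at least $q_j$.

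The $K+n$ items longer than $\frac12$ occupy distinct bins. Among them, only the partners of clauses $1,\dots,j-1$ and $2R$ partners of clause $j$ leave room $q_j$ or more. These are $3Rj-R$ items, and each can share its bin with at most one literal item. So at least $R-c$ literal items lie in other bins, with at most two in each. $\square$

We now construct a graph $D_0$. The gadget of a variable consists of two *tracks*
$$w_0,w_1^{T},\dots,w_{5R-1}^{T},w_{5R}\qquad\text{and}\qquad w_0,w_1^{F},\dots,w_{5R-1}^{F},w_{5R}.$$
The $i$-th arcs of the tracks have the lengths that the $i$-th position of the variable produces under the values true and false, respectively. For $2\le i\le5R-1$, add two *crossings*, one from $w_{i-1}^T$ to $w_i^F$ and one from $w_{i-1}^F$ to $w_i^T$. Each crossing is a path of $b$ arcs of length $1$. To obtain $D_0$, join all variable gadgets in series and append a path whose $K$ arcs are the partner items.

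A $u$-$v$ path with $c$ crossings defines a choice whose spoiled positions are those of the crossings. Its arcs are the items of this choice and $cb$ arcs of length $1$. Conversely, every choice without spoiled positions comes from a path.

**Theorem 3.3.** *Unless P = NP, no polynomial time algorithm for IPBP always uses at most $\mathrm{OPT}+c_0\sqrt{\mathrm{OPT}}$ bins. This holds even for complete layered graphs with at most two vertices per layer, lengths in $(\frac25,1]$, and no length bound.*

*Proof.* Take $b=r=1$. Then $D_0$ has the stated form, $R=m$, and $K=3m^2$. If $\Phi$ is satisfiable, then $\mathrm{OPT}=K$.

Suppose that $\Phi$ is bad, and consider a path with $c$ crossings. It has $K+c$ arcs longer than $\frac12$, so it needs at least $K+c$ bins. If $c<\eta m/5$, Lemma 3.2 shows that it needs at least $K+c+(m-c)/2\ge K+m/2$ bins. In both cases it needs at least $K+\eta m/5>K+c_0\sqrt K$ bins. The claim follows from Theorem 3.1. $\square$

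Next we bring in the length bound. Let $\tau=1/(5r)$. A *diamond* consists of two parallel branches. The *long branch* has two arcs of length $1$. The *short branch* has three arcs of length $(2-\tau)/3\ge\frac35$, so it saves length $\tau$ and costs one more bin. Let $D_1$ be $D_0$ followed by $K$ diamonds in series, and set $L=3K$.

**Theorem 3.4.** *Fix rationals $0\le\alpha<\beta\le1$. Unless P = NP, no polynomial time algorithm for IPBP always uses at most $(1+c_0/\sqrt\kappa)\,\mathrm{OPT}$ bins. This holds even for acyclic instances with lengths in $(\frac25,1]$, $\Delta=\Theta(\mathrm{OPT}^\alpha)$ and $\sigma=\Theta(\mathrm{OPT}^\beta)$.*

*Proof.* Let $P$ be a $u$-$v$ path of $D_1$ with $c$ crossings and $e$ short branches. It has $2K-c$ literal and partner arcs, each with length within $1/(8K)$ of $\frac12$. Therefore
$$
\Big|\,l(P)-\big(3K+c(b-\tfrac12)-e\tau\big)\Big|\le\tfrac14 . \tag{6}
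$$
Its remaining $cb+2K+e$ arcs have length at least $\frac35$.

We first compute the parameters. Since $K\tau=3m^2b/5$, inequality (6) gives $|L-d(v)-3m^2b/5|\le\frac14$. Also $d(v)\ge K$. Hence
$$m^2b/3\le\sigma\le m^2b.$$
A path with $c=0$ and $e=K$ is feasible and has $5K$ arcs, so $3K\le\mathrm{OPT}\le5K$. Lemma 2.1 with $B=2b$ gives $\Delta\le8b$, and consequently
$$
\kappa\ge m^2/24 . \tag{7}
$$

For a lower bound on $\Delta$, suppose that $b\ge2$. Let $x$ be the first inner vertex of a crossing at position 2 of the first gadget, so that $d(x)<2$. By (6), every $u$-$v$ path through $x$ has length at least $d(v)+b-1$. Applying (1) to $x$ and $v$ shows that $\Delta\ge b-1$ or $\Delta>d(v)-2\ge b$. Thus $\Delta\ge b/2$ for every $b\ge1$.

Now put $M=m^{2/(\beta-\alpha)}$, $b=\lceil M^\alpha\rceil$ and $r=\lceil M^{1-\beta}\rceil$. The instance has polynomial size, and
$$\mathrm{OPT}=\Theta(M),\qquad \Delta=\Theta(M^\alpha),\qquad \sigma=\Theta(M^\beta).$$

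If $\Phi$ is satisfiable, take the path given by Lemma 3.2(i) and all the long branches. It fits into $3K$ bins, so its length is at most $L$. Hence $\mathrm{OPT}=3K$.

If $\Phi$ is bad, let $P$ be any feasible path. There are two cases.

**Case 1.** $c\ge\eta m/5$. Then $c\ge1$. From (6) and $l(P)\le3K$ we get
$$e\tau\ge c(b-\tfrac12)-\tfrac14\ge cb/4.$$
Hence $e\ge cbr\ge\eta R/5$. Counting the arcs longer than $\frac12$ shows that $P$ needs at least $3K+\eta R/5$ bins.

**Case 2.** $c<\eta m/5$. By Lemma 3.2(ii), the number of bins is at least
$$K+(cb+2K+e)+(R-c)/2\ge3K+R/2.$$

For a bad formula, the two cases and (7) give
$$
\mathrm{OPT}\ge3K+\frac{\eta R}5=3K\Big(1+\frac{\eta}{45m}\Big)>3K\Big(1+\frac{c_0}{\sqrt\kappa}\Big).
$$
An algorithm with the stated guarantee would therefore distinguish the two kinds of formulas in Theorem 3.1. $\square$

## 4. A $(1+O(\sqrt{\lambda/\kappa}))$-APPROXIMATION ALGORITHM

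This section shows that the lower bounds are nearly attained. A linear program supplies a convex combination of paths that can be packed fractionally into $\mathrm{OPT}+1$ bins. We mix in a shortest path to free some length, and we spend that length on merging the paths in pairs until one remains. The merging is stated for a general family $\mathcal F\subseteq2^A$, because Section 5 uses it again.

Consider a sequence of pairs of arc sets $(X_i^0,X_i^1)$, $i\in[h]$. A *selection* is a vector $s\in\{0,1,*\}^h$. It selects the multiset $S(s)=\sum_iX_i^{s_i}$, where $X_i^*=\emptyset$. An index $i$ is a *break* if $s_i=*$, or if $i<h$ and $s_i\ne s_{i+1}$. Let $\mathrm{br}(s)$ be the number of breaks.

We call $\mathcal F$ *$\gamma$-spliceable* if both of the following can be done in polynomial time.

- Given $P^0,P^1\in\mathcal F$, partition each $P^k$ into sets $X_1^k,\dots,X_h^k$, some of which may be empty.
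- Given any selection $s$ for these sets, find $Q\in\mathcal F$ whose arcs outside $S(s)$ have total length at most $\gamma\cdot\mathrm{br}(s)$.

**Lemma 4.1.** *The family of all $u$-$v$ paths is $8\Delta$-spliceable.*

*Proof.* Let $h=\lceil d(v)\rceil$. For $0\le i<h$, let $x_i^k$ be the first vertex of $P^k$ with $d(x_i^k)\ge i$, and let $x_h^k=v$. Since $d$ increases by at most $1$ along an arc, $|d(x_i^k)-i|<1$ for all $i$. Let $X_i^k$ consist of the arcs of $P^k$ between $x_{i-1}^k$ and $x_i^k$.

If $s$ has no break, then $S(s)$ is $P^0$ or $P^1$. If $s$ has a break and $h<\Delta+2$, a shortest path serves as $Q$. Otherwise, partition $[h]$ into intervals, called *windows*, of between $\Delta+2$ and $2\Delta+3$ indices each.

A window is *clean* if it contains no break. On a clean window $s$ has a constant value $k\in\{0,1\}$, and adjacent clean windows have the same value. At each window boundary $i$, choose the vertex $x_i^k$, where $k$ is the value on an adjacent clean window. If there is no such window, choose $x_i^0$.

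Across a clean window, join the two chosen vertices by the selected arcs. Across any other window $\{i+1,\dots,j\}$, the chosen vertices $x,y$ satisfy
$$\Delta\le j-i-2\le d(y)-d(x)\le j-i+2\le2\Delta+5.$$
By (1), we can join them by a path of length at most $3\Delta+5\le8\Delta$. There are at most $\mathrm{br}(s)$ such windows. Removing cycles from the resulting $u$-$v$ walk gives $Q$. $\square$

Fix the set $H$ of long arcs. The next three lemmas use a weight $\omega$ and a number $\lambda$, in either of two settings.

- **(W1)** $\omega=l$. The number $\lambda$ counts the classes $(2^{-i-1},2^{-i}]$ that contain the length of a long arc, and $\lambda=1$ if $H=\emptyset$.
- **(W2)** $\omega\equiv1$ and $\lambda=1$.

In both settings, (3) gives $\pi\le2\omega$ for every price $\pi$. Different copies of an arc are treated as different items.

To *cut a list at threshold $T$*, scan it and extend each part for as long as its weight stays at most $T$. An element heavier than $T$ forms a part of its own. Any two consecutive parts weigh more than $T$ together, so a list of weight $w$ yields at most $2w/T+1$ parts.

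**Lemma 4.2.** *Let $X$ be a set of items with $\omega(X)\le U$, and let $g>0$. In polynomial time, the long items of $X$ can be divided into at most $2g+1$ groups with the following property. If $\zeta\in[-1,1]^X$ sums to zero on each group, then $\sum_{a\in X}\zeta_a\pi(a)\le6\lambda U/g$ for every price $\pi$.*

*Proof.* Sort the long items by length, and cut the list at threshold $U/g$. Groups with one item contribute nothing. Any other group $G$ has weight at most $U/g$ and contributes at most $|G|(\max_G\pi-\min_G\pi)$. Since $\pi$ is monotone, the sum of these differences over any set of groups is at most the largest price in those groups.

In setting (W2), the total is therefore at most $U/g$.

In setting (W1), a group inside the class $(2^{-i-1},2^{-i}]$ has at most $2^{i+1}U/g$ items, and prices in this class are at most $2^{1-i}$. So the groups inside one class contribute at most $4U/g$ together. Fewer than $\lambda$ groups meet more than one class, and each of them contributes at most $\pi(G)\le2U/g$. $\square$

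**Lemma 4.3.** *Let $X=\sum_{i=1}^h(X_i^0+X_i^1)$ have weight at most $U$, and let $t$ be a positive integer. In polynomial time one can find a selection $s$ with $\mathrm{br}(s)\le11t$ such that, for every price $\pi$,*
$$
l(S(s))\le\tfrac12l(X),\qquad \pi(S(s))\le\tfrac12\pi(X)+224\lambda U/t .
$$

*Proof.* The weight of an index $i$ is $\omega(X_i^0+X_i^1)$. We maintain values $z_i\in[0,1]$, initially $\frac12$. The items of $X_i^1$ have coefficient $z_i$, and those of $X_i^0$ have coefficient $1-z_i$. To *discard* $i$ is to set $s_i=*$ and give all its items coefficient zero. This increases neither the total length nor any total price. An index is *active* if it has not been discarded and $0<z_i<1$.

Let $t_j=t/2^j$ and $U_j=U/4^j$. At the start of round $j=0,1,\dots$ the following invariant holds: the active indices have total weight at most $U_j$, and they form at most $t_j$ intervals, called *blocks*, on each of which $z$ is constant. If $t_j\ge16$, the round has three steps.

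1. Discard every active index heavier than $T=U_j/t_j$. There are at most $t_j$ of them, so the blocks fall into at most $2t_j$ intervals.
2. Cut these intervals at threshold $T$. This gives at most $2t_j+2U_j/T=4t_j$ new blocks, each of weight at most $T$.
3. Group the items of the new blocks by Lemma 4.2, with $g=t_j/16$. Give each block one variable in $[0,1]$, namely its value of $z$. Require that the total length, and the sum of the coefficients in each group, keep their current values. Move to a vertex of this nonempty polytope.

There are at most $2g+2\le t_j/4$ equations, so at most $t_j/4$ blocks remain fractional. Their weight is at most $U_j/4$, which restores the invariant. By Lemma 4.2, the round raises any total price by at most
$$6\lambda U_j/g=96\lambda\,2^{-j}U/t.$$

Once $t_j<16$, set $z$ on each remaining block to $0$ or $1$, whichever gives the smaller length. The total length does not increase. Any total price rises by at most $2U_j\le32U/t$. Put $s_i=z_i$ for all indices that were not discarded. Summing over the rounds proves the two inequalities.

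Every break is a discarded index or the last index of a block formed at some time. Hence $\mathrm{br}(s)\le1+\sum_j5t_j\le11t$.

There are $O(\log 2t)$ rounds. By Cramer's rule, each round multiplies the common denominator of $z$ by an integer of polynomial bit length, so the running time is polynomial. $\square$

**Lemma 4.4.** *Let $\mathcal F$ be $\gamma$-spliceable. Let $f$ be the average of a given list of $N$ members of $\mathcal F$, where $N$ is a power of two, and let $t$ be a positive integer. In polynomial time one can find $Q\in\mathcal F$ such that, for every price $\pi$,*
$$
l(Q)\le l(f)+54\gamma t,\qquad \pi(Q)\le\pi(f)+O(\gamma t+\lambda U/t).
$$
*Here $U=l(f)+54\gamma t$ in setting (W1), and $U=\max_{P\in\mathcal F}|P|$ in setting (W2).*

*Proof.* Suppose that the current list has $n=2^k\ge2$ members, with average weight at most $U$. Pair them, partition each pair as in the definition of spliceability, and concatenate the $n/2$ sequences. Apply Lemma 4.3 to the concatenation, with weight bound $nU$ and parameter $t'=2^{\lfloor k/2\rfloor}t$. Note that $t\sqrt{n/2}\le t'\le t\sqrt n$.

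The restrictions of the selection to the individual pairs have at most $11t'$ breaks in total. Splice each pair into one member, which gives a list of $n/2$ members. The average length rises by at most
$$\frac{11\gamma t'}{n/2}\le\frac{22\gamma t}{\sqrt n}.$$
By (3) and Lemma 4.3, any average price rises by at most
$$
\frac{44\gamma t}{\sqrt n}+\frac{448\lambda U}{t'}=O\Big(\frac{\gamma t+\lambda U/t}{\sqrt n}\Big).
$$
Repeat until one member remains. Since $22\sum_{k\ge1}2^{-k/2}<54$, the average weight stays at most $U$ throughout, and both bounds follow. $\square$

The starting point comes from the following linear program, with variables $y_C\ge0$ for configurations and $z_P\ge0$ for $P\in\mathcal F$:
$$
\min\sum_Cy_C\quad\text{subject to}\quad\sum_Cy_C\,C\ge\sum_Pz_P\,P,\qquad\sum_Pz_P=1,\qquad\sum_Pz_P\,l(P)\le L. \tag{8}
$$
For a general family, OPT denotes the least number of bins needed for a member of length at most $L$.

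**Lemma 4.5.** *Suppose that a minimum weight member of $\mathcal F$ can be found in polynomial time for any nonnegative weights. Then one can find in polynomial time a convex combination $f$ of members of $\mathcal F$ such that $l(f)\le\min\{L,\mathrm{OPT}+1\}$ and $\pi(f)\le\mathrm{OPT}+1$ for every price $\pi$.*

*Proof.* For $k\in[|A|]$, consider the following system in $\psi\in\mathbb R_{\ge0}^A$, $\mu\ge0$ and $\varphi\in\mathbb R$:
$$
\varphi-\mu L\ge k+1,\qquad \varphi\le\psi(P)+\mu\,l(P)\ \text{ for all }P\in\mathcal F,\qquad\psi(C)\le1\ \text{ for all }C.
$$
Its solutions are the dual solutions of (8) with value at least $k+1$. Run the ellipsoid method on it. The first two kinds of inequalities can be separated exactly. For the third kind, the fully polynomial approximation scheme for unbounded knapsack [14] either finds a violated inequality or certifies that $\psi(C)\le1+1/(2|A|)$ for all $C$. If no violated inequality is found at some queried point, abandon this value of $k$.

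The value $k=\mathrm{OPT}$ is not abandoned. Otherwise, for an optimal member $P^*$, the queried point would satisfy
$$\mathrm{OPT}+1\le\varphi-\mu L\le\psi(P^*)\le\mathrm{OPT}+\tfrac12.$$

Take the least $k$ that is not abandoned. Its run generates polynomially many inequalities that have no common solution [9, Chapter 6]. By duality, the restriction of (8) to the generated members and configurations has value less than $k+1\le\mathrm{OPT}+1$. Solve this restriction, and put $f=\sum_Pz_PP$. The bounds follow from (8), since $l(C)\le1$ and $\pi(C)\le1$ for every configuration. $\square$

We return to paths and assume that $\kappa\ge1$. Let $H=\{a\in A:l(a)>1/\kappa\}$, call the other arcs *short*, and use setting (W1). If $l_{\max}$ and $l_{\min}$ are the largest and smallest arc lengths, then
$$
\lambda\le\min\{\log_2(2\kappa),\ 2+\log_2(l_{\max}/l_{\min})\}. \tag{9}
$$
The complete procedure is the following.

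**Algorithm 1.**

**Input:** An instance $D=(V,A;u,v;l;L)$ with $\kappa\ge1$.

**Output:** A $u$-$v$ path of length at most $L$, with a packing of its arcs.

**Step 1.** Compute a shortest $u$-$v$ path $P_0$. Set $t=\lceil\sqrt{\lambda\kappa}\,\rceil$ and $\theta=432t/\kappa$. If $\theta\ge1$, pack $P_0$ by First-Fit and stop.

**Step 2.** Apply Lemma 4.5 to the family of all $u$-$v$ paths, obtaining $f=\sum_{i=1}^kz_iP_i$.

**Step 3.** Let $N$ be the least power of two with $N\ge k|A|$. Form a list with $\lfloor(1-\theta)z_iN\rfloor$ copies of each $P_i$, and fill it up to $N$ members with copies of $P_0$.

**Step 4.** Merge the list into one path $Q$ by Lemma 4.4, with $\gamma=8\Delta$ and parameter $t$.

**Step 5.** Pack the long arcs of $Q$ by Theorem 2.2. Add its short arcs by First-Fit.

**Theorem 4.6.** *On every instance with $\kappa\ge1$, Algorithm 1 runs in polynomial time and returns a feasible solution with at most $(1+O(\sqrt{\lambda/\kappa}))\,\mathrm{OPT}$ bins. The degree of the polynomial and the hidden constant are absolute.*

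*Proof.* The running time follows from the lemmas, since $t$ and $N$ are polynomially bounded. Let $\epsilon=\sqrt{\lambda/\kappa}$. Then $\epsilon\le\theta=O(\epsilon)$ and $\lambda/t\le\epsilon$. If the algorithm stops in Step 1, its ratio is at most $2\le1+\theta$. So assume that $\theta<1$, which implies $\kappa>432$.

Let $f'$ be the average of the list. It arises from $(1-\theta)f+\theta P_0$ by moving a further weight of at most $k/N\le1/|A|$ to $P_0$. Since $P_0$ is a shortest path,
$$
l(f')\le(1-\theta)\,l(f)+\theta\,d(v)\le\min\{L-\theta\sigma,\ \mathrm{OPT}+1\}.
$$
By (2) and (3), every price satisfies $\pi(P_0)\le\min\{|A|,2\,\mathrm{OPT}\}$. Hence
$$\pi(f')\le(1+2\theta)\,\mathrm{OPT}+2.$$

In Step 4 we have $54\gamma t=432\Delta t=\theta\sigma$. Thus $l(Q)\le L$, and $Q$ is feasible. By (2), also
$$
l(Q)\le U\le(1+\theta)\,\mathrm{OPT}+1\le3\,\mathrm{OPT}. \tag{10}
$$
Lemma 4.4 now gives $\pi(Q)\le(1+O(\epsilon))\,\mathrm{OPT}+2$ for every price. There are two cases.

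**Case 1.** No short arc opens a bin. By (4) and Theorem 2.2, the number of bins is at most
$$(1+O(\epsilon))\,\mathrm{OPT}+O(\log^2(\mathrm{OPT}+2)).$$

**Case 2.** Some short arc opens a bin. Then all bins but the last have load greater than $1-1/\kappa$. Using (10) and $1/\kappa\le\epsilon$, their number is at most
$$\frac{l(Q)}{1-1/\kappa}+1\le(1+O(\epsilon))\,\mathrm{OPT}+O(1).$$

Finally, (2) gives $\epsilon\,\mathrm{OPT}\ge\sqrt{\mathrm{OPT}}$, so the additive terms in both cases are $O(\epsilon\,\mathrm{OPT})$. $\square$

**Corollary 4.7.** *Fix $\delta>0$ and an upper bound on $\Delta$. On instances with $L\ge(1+\delta)d(v)$, additive error $O(\sqrt{\mathrm{OPT}\log(2\,\mathrm{OPT})})$ is achievable in polynomial time. Hence these instances admit an AFPTAS with additive term $O(\epsilon^{-1}\log(2/\epsilon))$. If $l_{\max}/l_{\min}$ is also bounded, the additive error is $O(\sqrt{\mathrm{OPT}})$.*

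*Proof.* If $\kappa<1$, then $d(v)$ is bounded, and First-Fit on a shortest path suffices. Otherwise $\kappa=\Theta(\mathrm{OPT})$, and we apply Theorem 4.6 with (9). For the AFPTAS, note that $O(\sqrt{x\log 2x})\le\epsilon x+O(\epsilon^{-1}\log(2/\epsilon))$ for $x\ge1$ and $0<\epsilon\le1$. $\square$

The instances of Theorem 3.3 satisfy all the assumptions of the corollary. Neither the assumption on $\Delta$ nor the one on $L$ can be dropped. Indeed, take Theorem 3.4 with $\beta=1$ or with $\alpha=0$, and with $\beta-\alpha$ small. It shows that, with only one of the two assumptions, additive error $O(\mathrm{OPT}^{1-\epsilon})$ is NP-hard to guarantee for every fixed $\epsilon>0$.

The construction also gives an unconditional integrality gap for (8). In the graph of Theorem 3.3, average the paths of any assignment and its complement. Each clause $j$ then has total coefficient $3R/2\ge R$ on items of length $p_j$, so (8) has value $K$. Disjoint copies of a bad formula form a bad formula. Hence there are arbitrarily large instances on which OPT exceeds the value of (8) by $\Omega(\sqrt{\mathrm{OPT}})$.

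## 5. MATCHINGS IN PLACE OF PATHS

Matchings are another structure listed in the network design framework of [15, 17], and the same two arguments apply to them. We are given an undirected graph with edge set $A$, lengths $l:A\to(0,1]$, and a positive integer $W\le\nu$, where $\nu$ is the size of a maximum matching. The task is to choose a matching with $W$ edges that fits into the fewest bins.

Put $\rho=1$ if the graph is complete or complete bipartite. Otherwise put
$$\rho=\min\Big\{W,\ \frac{\nu}{\nu-W+1}\Big\}.$$

**Lemma 5.1.** *The family of matchings with $W$ edges is $3\rho$-spliceable.*

*Proof.* We first note that a matching with fewer than $W$ edges can be enlarged by one using at most $\rho$ new edges. This is clear in complete and complete bipartite graphs. In general, its symmetric difference with a maximum matching contains at least $\nu-W+1$ disjoint augmenting paths [12]. One of them has at most $\nu/(\nu-W+1)$ new edges, and none has more than $W$.

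Let $P^0$ and $P^1$ be matchings with $W$ edges. Their union consists of alternating paths and cycles, where a common edge counts as a cycle of length two. The odd paths with a surplus edge of $P^0$ are as numerous as those with a surplus edge of $P^1$. List the edges along each component, starting every even component with an edge of $P^0$, and following every odd path of the first kind by one of the second kind. The result is a list
$$e_1^0,e_1^1,e_2^0,e_2^1,\dots,e_W^0,e_W^1\qquad\text{with } e_i^k\in P^k.$$
Let $X_i^k=\{e_i^k\}$.

A selection $s$ picks at least $W-\mathrm{br}(s)$ edges. Two selected edges can share an endpoint in only two ways.

- They are $e_i^1$ and $e_{i+1}^0$. Then $i$ is a break.
- They are the first and last edges $e_i^0$ and $e_j^1$ of a cycle. Then $\{i,\dots,j-1\}$ contains a break, and these ranges are disjoint for different cycles.

Deleting at most $2\,\mathrm{br}(s)$ edges therefore leaves a matching. At most $3\,\mathrm{br}(s)$ augmentations restore its size to $W$. They add edges of total length at most $3\rho\,\mathrm{br}(s)$. $\square$

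**Theorem 5.2.** *In every graph, additive error $O(\sqrt{\rho W})$ is achievable in polynomial time. For perfect matchings of $K_{n,n}$ this error is $O(\sqrt n)$, and additive error $c_0\sqrt n$ cannot be guaranteed in polynomial time unless P = NP.*

*Proof.* Take $H=A$ and setting (W2), with no length bound. A minimum weight matching with $W$ edges can be found in polynomial time, so Lemma 4.5 gives a combination $\sum_{i=1}^kz_iP_i$. With $N$ as in Step 3, take $\lfloor z_iN\rfloor$ copies of each $P_i$, and fill the list with copies of $P_1$. Its average has price at most $\mathrm{OPT}+2$.

Apply Lemma 4.4 with $\gamma=3\rho$, $U=W$ and $t=\lceil\sqrt{W/\rho}\,\rceil$. It returns a matching $Q$ with $W$ edges such that $\pi(Q)\le\mathrm{OPT}+O(\sqrt{\rho W})$ for every price. The upper bound follows from (4) and Theorem 2.2.

For the lower bound, use the items of Section 3 with $b=r=1$, and let $n=2K=6m^2$. We describe the edge lengths as an $n\times n$ matrix.

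- Each variable has its own $5R$ rows and $5R$ columns. In this block, the entries $(i,i)$ and $(i,i+1)$, with indices modulo $5R$, are the lengths that its $i$-th position produces under true and false, respectively.
- There are $K$ further rows and $K$ further columns. Each further row corresponds to a partner item, and all its entries equal the length of that item.
- All remaining entries equal $1$.

Given a perfect matching, call a position spoiled if its row uses an entry equal to $1$. If a variable has no spoiled position, then using $(i,i+1)$ in its block forces the use of $(i+1,i+2)$. So all its positions have the same truth value, and the matching defines a choice. Its edges are the items of this choice and one item of length $1$ for each spoiled position. Conversely, every choice without spoiled positions extends to a perfect matching.

As in the proof of Theorem 3.3, $\mathrm{OPT}=K$ for a satisfiable formula, and $\mathrm{OPT}\ge K+\eta m/5>K+c_0\sqrt n$ for a bad one. $\square$

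## 6. CONCLUSION

Unless P = NP, the best polynomial time guarantee for IPBP in terms of $\kappa\ge1$ is $1+\Theta(1/\sqrt\kappa)$ when the lengths lie in $(\frac25,1]$, or in any wider range with bounded ratio. For such lengths, the best additive error on complete layered graphs with no length bound is $\Theta(\sqrt{\mathrm{OPT}})$. Thus the logarithmic guarantees of bin packing are already lost with two vertices per layer.

Two questions remain. For arbitrary lengths, our upper and lower bounds on the error differ by a factor $O(\sqrt{\log 2\kappa})$. This factor comes from the grouping in Lemma 4.2, and we have not removed it. Also, our hard instances have $\kappa$ polynomially large in the input size, whereas for bounded $\kappa$ and large OPT the APTAS of [15] achieves smaller ratios. It would be interesting to determine the best guarantee when $\kappa$ grows slowly.
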